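# Replicable Convex Optimization with Short Seeds: How Shared Randomness Determines the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of a replicable algorithm share a random seed. We ask how the length of that seed affects the statistical rate of stochastic convex optimization in a fixed dimension $d$. A $\rho$-replicable learner needs about $d/(2\rho)$ seed values. At this minimal budget, we show that the minimax excess risk for convex Lipschitz losses is $\Theta(n^{-1/4})$. Thus the slow rate of regularized empirical risk minimization (ERM) followed by rounding cannot be improved at this budget, even with unlimited computation. One additional shared bit gives $O(n^{-3/8})$, two give $O(n^{-15/32})$, and about $\log_2 d$ restore the rate $\Theta(n^{-1/2})$. Within the first additional bit, we determine the gain in the exponent up to absolute constants. We also find the minimal-seed rates for smooth and strongly convex losses.

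## 1 Introduction

A learned model is easiest to verify when a second laboratory, using its own data, obtains exactly the same model. Impagliazzo et al. (2022) call an algorithm *$\rho$-replicable* if two runs with independent samples and a common seed agree with probability at least $1-\rho$.

Arora and Zhang (2026) give two replicable methods for convex Lipschitz losses. In fixed dimension, rounding a regularized ERM to a random grid has excess risk $\tilde O(\rho^{-1/2}n^{-1/4})$. Correlated sampling from the exponential mechanism has excess risk $\tilde O(\rho^{-1}n^{-1/2})$. They interpret the gap in terms of running time.

The methods also differ in their need for randomness. A grid can be specified by a few shared bits, however large $n$ is, whereas their sampler reads a long shared sequence. We ask: *is the slow rate the price of a short seed?*

For the shortest seeds, it is. With $R$ equally likely seed values, the rate is governed by the number $2\rho R$. Our contributions are:

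- **The minimal budget:** When $d<2\rho R<d+1$, regularized ERM with rounding is minimax optimal in $n$, and in $\rho$ up to a logarithm. This holds with or without smoothness and strong convexity (Section 3.1).
- **The unrestricted rate from a bounded seed:** When $2\rho R>d(d+3)/2$, the rate is $\Theta(n^{-1/2})$ (Section 3.2).
- **Additional bits:** With $t$ bits beyond the minimal budget, the exponent is at least $\frac12(1-2^{-2^t})$ (Section 3.3).
- **Intermediate budgets:** Raising $2\rho R$ by $j\le d$ raises the optimal exponent by $\Theta(j/d)$ (Section 3.4).

Table 1: Minimax excess risk for convex Lipschitz losses, with $d,\rho,R$ fixed. The constants in $\Theta(j/d)$ are absolute.

| Seed budget | Excess risk |
|---|---|
| $2\rho R<d$ | $\Theta(1)$ |
| $d<2\rho R<d+1$ | $\Theta(n^{-1/4})$ |
| $d+j<2\rho R<d+j+1$, where $1\le j\le d$ | $n^{-1/4-\Theta(j/d)}$ |
| $2\rho R>kd$ | $O(n^{-(1-2^{-k})/2})$ |
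| $2\rho R>d(d+3)/2$ | $\Theta(n^{-1/2})$ |

## 2 Problem Setup and Preliminaries

Let $\mathcal H=[-2,2]^d$. Each example $z$ reveals a convex, differentiable, $G$-Lipschitz loss $\ell(\cdot,z)$ on $\mathcal H$. We normalize $G=8d$. Write $L_{\mathcal D}$ for the population risk and $L_S$ for the empirical risk of $S\sim\mathcal D^n$. *Smooth* means that the gradients are $G$-Lipschitz, and *strongly convex* means $1$-strongly convex.

**Definition 2.1 (Replicability with $R$ seeds).** *Let $0<\rho<1/2$ and let $r$ be uniform on $[R]$. An algorithm $\mathcal A(S;r)$ is $\rho$-replicable if $\mathbb P[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for every $\mathcal D$ and independent $S,S'\sim\mathcal D^n$. Its risk is*
$$\max_r\ \sup_{\mathcal D}\ \mathbb E\big[L_{\mathcal D}(\mathcal A(S;r))-\min_{\mathcal H} L_{\mathcal D}\big].$$
*The infimum of the risk over these algorithms is denoted $\mathcal E_n$.*

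Algorithms may use unlimited computation and unshared random bits. Averaging over $r$ instead of maximizing changes the risk by a factor of at most $R$, so it changes no exponent.

The constants $C,c>0$ depend only on $d$ unless stated otherwise. Asymptotic notation in $n$ may also hide dependence on $\rho$ and $R$. All bounds are for sufficiently large $n$.

**Concentration.** Let $\operatorname{osc}_K f=\sup_K f-\inf_K f$. Part 1 below follows from Dudley's entropy bound. Parts 2 and 3 are standard; see the proof of Lemma 3.15 in Arora and Zhang (2026).

**Lemma 2.2.** *Fix a box $K\subseteq\mathcal H$.*

1. $\mathbb E\operatorname{osc}_K(L_S-L_{\mathcal D})\le C\operatorname{diam}(K)/\sqrt n$.
2. *For fixed $x$, let $\xi_x=\|\nabla L_S(x)-\nabla L_{\mathcal D}(x)\|$. Then $\mathbb E\xi_x^2\le G^2/n$, and $\xi_x\le G(1+\sqrt{2\ln(1/\delta)})/\sqrt n$ with probability at least $1-\delta$.*
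3. *If a fixed differentiable regularizer makes $L_S$ and $L_{\mathcal D}$ $\mu$-strongly convex, their regularized minimizers $\hat x,x$ on $K$ satisfy $\|\hat x-x\|\le\xi_x/\mu$.*

**Barycentric rounding.** When $1/a$ is an integer, the hyperplanes $x_i\in a\mathbb Z$ and $x_i-x_{i'}\in a\mathbb Z$ triangulate $\mathcal H$. Let $\beta^a(x)$ be the probability measure on vertices given by the barycentric coordinates of $x$. It has at most $d+1$ atoms, all within $\ell_\infty$ distance $a$ of $x$ and of one another. The map $\beta^a$ is $C/a$-Lipschitz in $\|\cdot\|_1$. For an integer $B$, mesh $a/B$ refines mesh $a$.

**Related Work.** The closest work is Dixon et al. (2023), who introduced seed and list complexity. They estimate $d$ coin biases with $\lceil\log_2(d/\delta)\rceil$ shared bits at failure probability $\delta$, and prove that list size $d+1$ is necessary. We use their shifted grid, and part 1 of Theorem 3.2 adapts their impossibility result. Chase et al. (2023) applied the Poincaré–Miranda theorem to replicability.

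Hopkins and Moran (2025) relate the minimum seed length to global stability. Zhang (2026) studies seed costs in realizable classification, and attains the optimal rate for the full Boolean class with short seeds. Chen et al. (2026) prove that estimating $d$ biases with list size $k$ takes $\Omega(d^2/(\epsilon^2\log k))$ samples. For coins, the shortest lists already attain the usual $\epsilon^{-2}$ dependence. In our problem, the exponent of $\epsilon$ depends on the budget.

Ahn et al. (2022) trade optimization accuracy against the distance between two runs, a different requirement. The shrinking proximal problems in Section 3.3 follow the localization idea of Feldman et al. (2020).

## 3 Main Results and Techniques

We first determine the rate at the minimal budget. We then reduce algorithm design to constructing stable probability measures with few atoms, and give three such constructions. Complete proofs of the sketched results are in Appendix A.

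### 3.1 The Minimal Seed Budget

Associate an exponent $\alpha$ with each loss class:

| Class | Convex | Smooth convex | Strongly convex | Smooth, strongly convex |
|---|---|---|---|---|
| $\alpha$ | $1/4$ | $1/3$ | $1/2$ | $1$ |
| Exponent without replicability | $1/2$ | $1/2$ | $1$ | $1$ |

**Proposition 3.1 (ERM with a Shifted Grid).** *Suppose $d<2\rho R<d+1$, and let $\delta=(2\rho R-d)/(4R)$. In each class, $\mathcal E_n\le C\big(\ln(1/\delta)/(\rho^2n)\big)^\alpha$.*

This is essentially the algorithm of Arora and Zhang, run with the grid of Dixon et al. Our main lower bound matches it.

**Theorem 3.2 (Lower Bounds).** *Let $m=\lfloor2\rho R\rfloor$.*

1. *If $m<d$, then $\mathcal E_n\ge1/64$ in each class.*
2. *If $m=d$, then $\mathcal E_n\ge c(\rho^2n)^{-\alpha}$ in each class.*
3. *If $m=d+j$ with $0<j<d/3$, then $\mathcal E_n\ge c\,n^{-(d+j)/(4d-4j)}$ for convex losses.*

*Here $c$ depends only on $d$ and on the gap $m+1-2\rho R$.*

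*Proof sketch.* Consider the convex case with $m=d$ and risk $\epsilon$. On quadratics of curvature about $\epsilon$, accuracy alone would allow a coarse set of outputs. We deform these quadratics continuously into objectives that are sharp in one coordinate at a time. A topological argument shows that the simplices spanned by competing outputs must persist through the deformation, so they have diameter $O(\epsilon)$. The algorithm therefore needs $\Omega(\epsilon^{-d})$ simplices already on the flat quadratics. There it can distinguish only $O((\epsilon\sqrt n)^d)$ instances, which gives $\epsilon=\Omega(n^{-1/4})$. □

From now on we consider the full convex class.

### 3.2 The Unrestricted Rate from a Bounded Seed

Below, $f$ ranges over convex, differentiable, $G$-Lipschitz functions on $\mathcal H$.

**Definition 3.3 (Selector).** *A selector of order $m$ maps $f$ to a probability measure $\lambda(f)$ supported on at most $m+1$ points of $\mathcal H$. It has error $\epsilon$ if every atom is $\epsilon$-optimal for $f$. Its fluctuation is $\sup_{\mathcal D}\mathbb E\|\lambda(L_S)-\lambda(L_{\mathcal D})\|_1$.*

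**Algorithm 1** Seeded Selection

> **Input:** a selector $\lambda$ of order $m$, a sample $S$, and a seed $r\in[R]$.
> 1. Subtract $1/(2m+2)$ from each mass of $\lambda(L_S)$. Keep the positive masses and normalize.
> 2. Return the first atom, in lexicographic order, at which the cumulative mass reaches $(r-\frac12)/R$.

**Lemma 3.4 (Replicability).** *If $2\rho R>m$ and $\lambda$ has error $\epsilon$ and fluctuation at most $(2\rho R-m)/(32R^2)$, then Algorithm 1 is $\rho$-replicable with risk at most $\epsilon+C/\sqrt n$.*

It therefore suffices to make the fluctuation a small constant. Let $N=\binom{d+2}2$, and write $|\nu|$ for the mass of a measure $\nu$.

**Lemma 3.5 (Stable Candidates).** *For every full-dimensional box $K\subseteq\mathcal H$ and $\epsilon>0$, there are measures $\nu_1(f),\dots,\nu_N(f)$ on $K$ and a probability vector $p(f)\in\mathbb R^N$ such that:*

1. *Each $\nu_l$ has mass at most one and is supported on at most one point. That point is $4d\epsilon$-optimal for $f$ on $K$.*
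2. *If $p_l>0$, then $|\nu_l|=1$.*
3. $\|\nu_l(f)-\nu_l(f')\|_1+|p_l(f)-p_l(f')|\le C\operatorname{osc}_K(f-f')/\epsilon$.

*Proof sketch.* We round the mean and covariance of the density proportional to $\exp(-f/\epsilon)$. These moments lie in a symmetric space of dimension $N-1$, which has a uniform cover by $N$ families of disjoint small sets. □

**Theorem 3.6.** *If $2\rho R>d(d+3)/2$, then $\mathcal E_n=\Theta(n^{-1/2})$.*

*Proof.* Apply Lemma 3.5 with $K=\mathcal H$. The selector $\sum_lp_l\nu_l$ has order $N-1=d(d+3)/2$, error $4d\epsilon$, and fluctuation at most $C/(\epsilon\sqrt n)$. Take $\epsilon$ to be a large multiple of $n^{-1/2}$ and apply Lemma 3.4. The classical lower bound $\Omega(n^{-1/2})$ holds even without replicability. □

**Remark 1 (Dimension One).** For $d=1$, this determines the rate whenever $2\rho R\notin\{1,2\}$. It is constant below $1$, is $n^{-1/4}$ between $1$ and $2$, and is $n^{-1/2}$ above $2$.

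### 3.3 Additional Bits

A grid of mesh $\epsilon$ needs its input to be reproducible to within about $\epsilon$. A rounding rule that also inspects the objective can tolerate much more noise.

Fix $\epsilon,\tau>0$. A *rule of order $m$ and tolerance $w$, with constant $A$*, maps $(x,f)$ to a probability measure $\Lambda(x,f)$ supported on at most $m+1$ points of $\mathcal H$, subject to two conditions:

- Every atom $h$ satisfies $f(h)\le f(x)+A\epsilon$.
- For each $\mathcal D$ and $x$, there is a random variable $Z\ge0$ with $\mathbb EZ\le A\tau$ such that, for all $x'\in\mathcal H$,
$$\|\Lambda(x',L_S)-\Lambda(x,L_{\mathcal D})\|_1\le A\|x'-x\|/w+Z.$$

**Lemma 3.7 (Increasing the Tolerance).** *Suppose $w_0\le w$, $1/w$ is an integer, and $w^2/(\epsilon\sqrt n)\le\tau w_0$. A rule of order $m$ and tolerance $w_0$ yields a rule of order $m+d$ and tolerance $w$. The new constant depends only on $d$ and the old constant.*

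*Proof sketch.* We replace $x$ by an average of proximal points centered at nearby grid vertices. The weights are step functions of $x$, so they ignore its noise except at the steps. Near a step, we output a candidate from Lemma 3.5 instead. At most $d$ steps are nearby at once. □

**Theorem 3.8.** *If $k\ge1$ is an integer and $2\rho R>kd$, then $\mathcal E_n=O(n^{-(1-2^{-k})/2})$.*

*Proof.* Let $M=\lfloor(\tau\sqrt n)^{1/2^k}\rfloor$, $w_i=M^{-(2^i-1)}$, and $\epsilon=w_k$. Then
$$\frac1{\epsilon\sqrt n}\le\tau w_1,\qquad \frac{w_i^2}{\epsilon\sqrt n}\le\tau w_{i+1}.$$
The rule $\beta^\epsilon(x)$ has order $d$ and tolerance $w_k$. Applying Lemma 3.7 a total of $k-1$ times gives a rule $\Lambda$ of order $kd$ and tolerance $w_1$.

Let $x(f)$ minimize $f(h)+\epsilon\|h\|^2$. By Lemma 2.2, $\mathbb E\|x(L_S)-x(L_{\mathcal D})\|\le C\tau w_1$. Hence the selector $\Lambda(x(f),f)$ has error $C_{d,k}\epsilon$ and fluctuation at most $C_{d,k}\tau$. Choose a small constant $\tau$ and apply Lemma 3.4. □

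**Remark 2 (Excess Risk per Bit).** Starting from any budget with $2\rho R>d$, adding $t$ shared bits permits $k=2^t$. Adding $\lceil\log_2(d+3)\rceil-1$ bits permits Theorem 3.6.

### 3.4 Intermediate Budgets

The exponent starts to improve as soon as $2\rho R$ exceeds $d+1$.

**Theorem 3.9.** *If $1\le j\le d$ is an integer and $2\rho R>d+j$, then $\mathcal E_n=O(n^{-(d+j)/(4d+3j)})$.*

*Proof sketch.* Each vertex of a coarse grid chooses a candidate from Lemma 3.5 using its own thresholds. The thresholds can be fixed so that, for every objective, $j$ choices are simultaneously undecided only at sparse locations. Near those locations we use a fine grid. We also concentrate the curvature of the regularizer there, which makes the minimizer stable on the fine scale. □

**Remark 3 (Excess Risk Rate within the First Bit).** Suppose $d+j<2\rho R<d+j+1$ with $1\le j\le d$. Theorems 3.2 and 3.9, together with the classical lower bound when $j\ge d/3$, give
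$$\Omega\big(n^{-\frac14-\frac{3j}{4d}}\big)\le\mathcal E_n\le O\big(n^{-\frac14-\frac j{28d}}\big).$$

## 4 Discussion and Conclusion

Our results concern information rather than computation. We treat $d$ as fixed and make no running-time claims for Sections 3.2–3.4. We also do not determine the exact exponent at every intermediate budget.

**Open questions.** (1) What is the least value of $2\rho R$ that permits the rate $n^{-1/2}$? We place it between $4d/3$ and $d(d+3)/2$. (2) What is the sharp constant in the gain $\Theta(j/d)$? (3) Can the improved exponents be attained with these seeds and polynomial dependence on $d$?

**Conclusion.** For convex optimization, the randomness needed to replicate at all is strictly less than the randomness needed to replicate at the optimal rate. At the minimal budget, the sample complexity is $\Theta(\epsilon^{-4})$ rather than $\Theta(\epsilon^{-2})$, and regularized ERM with rounding attains it.

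## References

K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

R. Arora and K. Zhang. Replicable machine learning: Theory and algorithms for stochastic convex and non-convex optimization. *AISTATS*, 2026.

A. Borel. Compact Clifford–Klein forms of symmetric spaces. *Topology*, 2, 1963.

Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

M. Chen, A. Bastan, A. Pavan, and N. V. Vinodchandran. The price of list replicability: Tight bounds for bias estimation. arXiv:2611.04532, 2026.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

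D. Gale. The game of Hex and the Brouwer fixed-point theorem. *American Mathematical Monthly*, 86, 1979.

M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

G. Zhang. Strictly replicable realizable learning: Unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

# Supplementary Materials

## A Detailed Proofs

**Notation.** We write $[u]_+=\max\{u,0\}$ and $\operatorname{clip}(u)=\min\{1,[u]_+\}$. The mass of $\beta^a(x)$ at $v$ is $\beta^a_v(x)$.

### A.1 Missing Proofs in Section 3.1

*Proof of Proposition 3.1.* In the strongly convex classes, let $F=L_{\mathcal D}$, $\hat F=L_S$, and $\mu=1$. Otherwise, add $\frac\mu2\|h\|^2$ to both, with $\mu\le1$ chosen below. Let $x$ and $\hat x$ be their minimizers. Set
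$$\Delta=R\sqrt{\frac{\ln(1/\delta)}n},\qquad a=\frac{3RG(1+\sqrt{2\ln(1/\delta)})}{\mu\sqrt n}\le\frac{C\Delta}\mu.$$
Our choices of $\mu$ give $a\le1$ for large $n$.

Seed $r$ cuts every axis at $a(\mathbb Z+r/R)$. An interval containing a point within $a$ of an endpoint $\pm2$ is represented by that endpoint. Every other interval is represented by its midpoint. The output $h$ rounds each coordinate of $\hat x$ to its representative, so $\|h-\hat x\|_\infty\le2a$.

With probability at least $1-2\delta$, both runs have $\|\hat x-x\|\le a/(3R)$. The cuts of all seeds together are spaced $a/R$ apart. For each coordinate, at most one cut, belonging to one seed, can then separate the runs. Two i.i.d. variables fall on opposite sides of a fixed cut with probability at most $1/2$. The disagreement probability is therefore at most $2\delta+d/(2R)=\rho$.

Lemma 2.2 gives $\mathbb E\|h-x\|^2\le Ca^2$, and hence $\mathbb EF(h)-F(x)\le Ca$.

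For smooth losses, note that $\partial_iF(x)\ne0$ only if $x_i=\pm2$. In that case, either $h_i=x_i$ or $|\hat x_i-x_i|>a$. Both alternatives give $|h_i-x_i|\le3|\hat x_i-x_i|$. Since $\langle\nabla\hat F(x),\hat x-x\rangle\le0$,
$$\langle\nabla F(x),h-x\rangle\le3\langle\nabla F(x),\hat x-x\rangle\le3\xi_x\|\hat x-x\|\le3\xi_x^2/\mu.$$
Smoothness now gives $\mathbb EF(h)-F(x)\le Ca^2$.

The four risks are thus at most $C(\mu+a)$, $C(\mu+a^2)$, $Ca$, and $Ca^2$. Take $\mu=\Delta^{1/2}$ and $\mu=\Delta^{2/3}$ in the first two cases, and use $R<(d+1)/(2\rho)$. □

*Proof of Theorem 3.2.* We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^s$ to $\mathbb R^s$ has a zero if, for each $i$, its $i$th coordinate is nonpositive on the lower $i$th face and nonnegative on the upper one.

Let $j=[m-d]_+$, and suppose an algorithm has risk at most $\epsilon$, where $0<\epsilon\le1/64$.

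**Step 1: The hard family.** Set $\mu=1$ in the strongly convex classes and $\mu=64\epsilon$ otherwise. Set
$$(\psi(u),w,b)=\begin{cases}(u^2/2,\ 1,\ 2\sqrt\epsilon)&\text{in the smooth classes},\\(\sqrt{u^2+\epsilon^2},\ \epsilon,\ 4\epsilon)&\text{otherwise}.\end{cases}$$
Let $W$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. The parameter is
$$\theta=(x,t_0,\dots,t_j)\in\Theta=[-1,1]^d\times[0,d]^{j+1}.$$
An example from $\mathcal D_\theta$ has the following independent parts:

- For each $i\in[d]$, a sign $y_i$ with mean $\mu x_i/2$.
- For each $k\in\{0,\dots,j\}$, an observation $o_k$. With probability $\sin^2(\pi t_k)$, it equals $(i_k,x_{i_k}+wW_k)$, where $i_k=\lceil t_k\rceil$ and $W_k$ is a copy of $W$. Otherwise it is empty.

The loss is
$$\ell(h,z)=\frac\mu2\|h\|^2-2\langle y,h\rangle+\sum_{k:\,o_k=(i,u)}\psi(h_i-u).$$
It belongs to the required class because $j+1\le d$. With $\bar\psi(u)=\mathbb E\psi(u-wW)$, the population risk is, up to a constant,
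$$\frac\mu2\|h-x\|^2+\sum_k\sin^2(\pi t_k)\,\bar\psi(h_{i_k}-x_{i_k}).$$
The function $\bar\psi$ is even and convex, so every term is minimized at $h=x$. The difference $\bar\psi(u)-\bar\psi(0)$ equals $u^2/2$ in the smooth case and is at least $|u|-\sqrt2\epsilon$ otherwise. Every $2\epsilon$-optimal point $h$ therefore satisfies
$$\|h-x\|\le\tfrac14,\qquad\text{and}\qquad|h_i-x_i|\le b\ \text{ whenever some }t_k=i-\tfrac12.\tag{1}$$

The square root of the density of $W$ is Lipschitz and compactly supported. Suppose that $t_k,t_k'\in[i_k-1,i_k]$ for each $k$. Subadditivity of squared Hellinger distance over products gives
$$d_{\rm TV}(\mathcal D_\theta^n,\mathcal D_{\theta'}^n)\le C\sqrt n\Big(\mu\|x-x'\|+\sum_k\Big(|t_k-t_k'|+\frac{|x_{i_k}-x_{i_k}'|}w\Big)\Big).\tag{2}$$
An index with $t_k=t_k'=0$ can be omitted from the sum. In particular, the family is continuous in total variation.

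**Step 2: A partition of unity.** Let $\pi_r(\theta)$ be the largest probability of a single output under seed $r$. It is $1$-Lipschitz in the total variation distance between sample laws. Two runs with seed $r$ agree with probability at most $\pi_r$, so
$$\sum_r(1-\pi_r(\theta))\le\rho R.\tag{3}$$
Choose $0<\kappa\le1/12$ with $\rho R<(m+1)(\frac12-2\kappa)$. By (3), any $m+1$ seeds include one with $\pi_r\ge\frac12+2\kappa$.

Where $\pi_r>1/2$, the majority output $h_r(\theta)$ is unique and locally constant. It is $2\epsilon$-optimal by Markov's inequality. It takes finitely many values on the compact set $\{\pi_r\ge\frac12+\kappa\}$.

Fix distinct seeds $r_0,\dots,r_m$, which is possible since $\rho<1/2$. Define
$$\chi_l=\operatorname{clip}\Big(\frac{\pi_{r_l}-\frac12-\kappa}\kappa\Big),\qquad\phi_{(l,h)}=\mathbf 1[h_{r_l}=h]\,\chi_l\prod_{l'<l}(1-\chi_{l'}).$$
These give finitely many continuous nonnegative functions $\phi_v$ that sum to one. At most $m+1$ are positive at any $\theta$. For $v=(l,h)$, write $h_v=h$. This point is $2\epsilon$-optimal wherever $\phi_v>0$. By (1), the map $q(\theta)=\sum_v\phi_v(\theta)h_v$ satisfies $\|q(\theta)-x\|\le1/4$.

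Call $p\in[-\frac12,\frac12]^d$ *generic* if it is not a convex combination of $d$ or fewer of the points $h_v$. Almost every $p$ is generic. By Poincaré–Miranda, $q(x,0)=p$ has a solution. For generic $p$, this forces $m+1\ge d+1$, which proves part 1. From now on, $m=d+j$.

**Step 3: Every generic point lies in a small convex hull.** This step is a version of the higher-dimensional Hex argument (Gale, 1979). For a nonempty set $\sigma$ of indices, let
$$P_\sigma=\operatorname{conv}\{h_v:v\in\sigma\},\qquad g_\sigma=\Big[\min_{v\in\sigma}\phi_v-\max_{v\notin\sigma}\phi_v\Big]_+,$$
where an empty maximum is zero. For distinct sets $\sigma$ of equal size, the open sets $\{g_\sigma>0\}$ are disjoint.

Fix a generic $p$. For $0\le k\le j$, let $\Gamma_k$ be the sum of $g_\sigma$ over all $\sigma$ with $|\sigma|=d+1+k$ and $p\in P_\sigma$. We claim that, for some $k$, a connected component of $\{\Gamma_k>0\}$ meets both faces $t_k=0$ and $t_k=d$.

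Suppose not. Define $u_k=-\Gamma_k$ on the components that meet $t_k=0$, and $u_k=\Gamma_k$ elsewhere. The components are relatively open in $\Theta$, so $u_k$ is continuous. It is nonpositive on $t_k=0$ and nonnegative on $t_k=d$. Poincaré–Miranda, applied to $(q-p,u_0,\dots,u_j)$, gives a point $\theta$ with $q(\theta)=p$ and every $\Gamma_k(\theta)=0$. However, the set $\sigma=\{v:\phi_v(\theta)>0\}$ satisfies $p\in P_\sigma$, $g_\sigma(\theta)>0$, and $d+1\le|\sigma|\le d+1+j$. This contradiction proves the claim.

The component lies in a single set $\{g_\sigma>0\}$, throughout which all $h_v$ with $v\in\sigma$ are $2\epsilon$-optimal. By connectedness, it contains a point with $t_k=i-\frac12$ for every $i\in[d]$. By (1), $P_\sigma$ has width at most $2b$ in every coordinate.

The component also meets $\Theta_0=\bigcup_k\{t_k=0\}$. Let $J$ count the sets $\sigma$ of size at least $d+1$ whose functions $\phi_v$ are simultaneously positive somewhere on $\Theta_0$. We have covered almost all of a unit cube with at most $J$ sets of volume at most $(2b)^d$. Thus
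$$J(2b)^d\ge1.\tag{4}$$
This holds for every choice of $r_0,\dots,r_m$.

**Step 4: Counting.** Assume $\mu\sqrt n\ge1$. On a face $t_k=0$, fix the unit interval containing each of the other $j$ parameters $t_{k'}$. At most $j$ coordinates of $x$ then appear in the sum in (2). Use mesh $cw/\sqrt n$ for these coordinates, mesh $c/(\mu\sqrt n)$ for the remaining coordinates of $x$, and mesh $c/\sqrt n$ for the $t_{k'}$. This covers $\Theta_0$ by
$$Q\le C(\mu\sqrt n)^{d-j}(n/w)^j$$
boxes of total variation diameter at most $\kappa$. Constants may now depend on $\kappa$.

On one box, each seed has at most one output whose probability ever exceeds $\frac12+\kappa$. The box therefore contributes at most $2^{m+1}$ sets to $J$.

If it contributes at all, then $d+1$ functions $\phi_v$ are positive at one of its points. The first $d$ of the corresponding seeds have $\chi_l<1$ there. They consequently have $\pi_{r_l}\le\frac12+3\kappa\le\frac34$ at the center of the box. By (3), at most a $4\rho$ fraction of all seeds have this property.

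For a uniformly random tuple of distinct seeds, the box thus contributes with probability at most $\binom{m+1}d(4\rho)^d$. Some tuple has $J\le C\rho^dQ$, and (4) gives
$$1\le C(\rho b)^d(\mu\sqrt n)^{d-j}(n/w)^j.\tag{5}$$

**Step 5: The rates.** For $j=0$, inequality (5) says $b\mu\ge c/(\rho\sqrt n)$. In the four classes, $b\mu$ is a constant multiple of $\epsilon^2$, $\epsilon^{3/2}$, $\epsilon$, and $\epsilon^{1/2}$, respectively. This gives the rates in part 2. For convex losses and general $j$, inequality (5) gives $1\le C\epsilon^{2d-2j}n^{(d+j)/2}$, which is the rate in part 3.

The assumption $\mu\sqrt n\ge1$ is automatic when $\mu=1$. Otherwise, apply the argument with $\epsilon$ equal to the maximum of the risk and $n^{-1/2}$. The resulting bound exceeds $n^{-1/2}$ for large $n$, since $j<d/3$. It therefore bounds the risk itself. □

### A.2 Missing Proofs in Section 3.2

*Proof of Lemma 3.4.* Let $\bar\lambda$ be the measure after line 1 of Algorithm 1. At least half of the mass survives the subtraction, so
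$$\|\bar\lambda(L_S)-\bar\lambda(L_{\mathcal D})\|_1\le4\|\lambda(L_S)-\lambda(L_{\mathcal D})\|_1.$$
Call $S$ good if the norm on the right is less than $1/(8R)$. By Markov's inequality, both samples are good except with probability at most $\rho-m/(2R)$.

List the atoms of $\lambda(L_{\mathcal D})$ in order as $h_0,\dots,h_s$, where $s\le m$. Since $m+1\le R$, a good sample has $\bar\lambda(L_S)$ supported on this list. Its output is then determined by the bits
$$\mathbf 1\big[\bar\lambda(L_S)(\{h_0,\dots,h_i\})\ge(r-\tfrac12)/R\big],\qquad0\le i<s.$$
On good samples, each cumulative mass differs from its population value by less than $1/(2R)$. For each $i$, the bit is therefore constant on good samples for all but at most one seed. Two i.i.d. bits differ with probability at most $1/2$. The probability that both samples are good and the outputs differ is thus at most $m/(2R)$.

Finally, the output has population excess at most $\epsilon+\operatorname{osc}_{\mathcal H}(L_S-L_{\mathcal D})$. Lemma 2.2 gives the risk bound. □

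*Proof of Lemma 3.5.* **Step 1: A uniform cover.** Let $X$ be the space of positive definite $(d+1)\times(d+1)$ matrices modulo scaling, with metric
$$\operatorname{dist}(M,M')=\inf\{\ln(b/a):a,b>0,\ aM\preceq M'\preceq bM\}.$$
This is the manifold $\mathrm{SL}_{d+1}(\mathbb R)/\mathrm{SO}_{d+1}$, of dimension $N-1$, and the metric is invariant under $\mathrm{SL}_{d+1}(\mathbb R)$. That group has a discrete, torsion-free, cocompact subgroup $\Gamma$ (Borel, 1963). Hence $\Gamma\backslash X$ is a closed smooth manifold.

Triangulate this manifold finely and take the open vertex stars of the barycentric subdivision. Stars centered at barycenters of distinct simplices of equal dimension are disjoint. Lifting them gives a $\Gamma$-invariant open cover of $X$ by families $\mathcal U_1,\dots,\mathcal U_N$. Each family consists of disjoint sets of diameter at most $1/10$.

By compactness of the quotient, there is $c_0>0$, depending only on $d$, such that $\max_U\operatorname{dist}(M,X\setminus U)\ge c_0$ for every $M$.

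**Step 2: The candidates.** Let $P_f$ be the distribution on $K$ with density proportional to $\exp(-f/\epsilon)$. Let $M_f=\mathbb E_{y\sim P_f}[(1,y)(1,y)^\top]$. Comparing densities gives
$$\operatorname{dist}(M_f,M_{f'})\le\operatorname{osc}_K(f-f')/\epsilon.$$
For each $U$ containing some $M_f$, fix one such function $f_U$, and let $h_U$ be the mean of $P_{f_U}$. Define
$$s_U(f)=\operatorname{clip}\big(\operatorname{dist}(M_f,X\setminus U)/c_0\big).$$
Let $\nu_l$ put mass $\operatorname{clip}(2s_U)$ at $h_U$ for each $U\in\mathcal U_l$. Let $p_l$ be proportional to $\sum_{U\in\mathcal U_l}[2s_U-1]_+$.

At most one $s_U$ in each family is positive, and some $s_U$ equals one. In particular, the normalizer of $p$ is at least one. All assertions follow except the accuracy of the atoms.

**Step 3: Accuracy.** Translate so that $f$ attains its minimum on $K$ at the origin, with value zero. Let $I(s)=\int_K\exp(-sf/\epsilon)$. For $s\ge1$, convexity gives $f(y/s)\le f(y)/s$, so $I(s)\ge s^{-d}I(1)$. Differentiating at $s=1$ gives the standard bound $\mathbb E_{P_f}f\le d\epsilon$.

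Suppose $M_f\in U$, and let $g=\nabla f(h_U)$. If $g=0$, then $h_U$ is optimal. Otherwise, let $Z(y)$ be $\langle g,y\rangle$ standardized to have mean zero and variance one under $P_f$.

Both $M_f$ and $M_{f_U}$ have top-left entry one, so $e^{-1/10}M_f\preceq M_{f_U}\preceq e^{1/10}M_f$. The affine functions $1$ and $Z$ are orthonormal for $M_f$. Their inner product for $M_{f_U}$ is $Z(h_U)$. Hence $|Z(h_U)|\le e^{1/10}-1$.

A log-concave real variable with mean zero and variance one is nonnegative with probability at least $1/e$, and its density is at most one (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Therefore
$$P_f[Z(y)\ge Z(h_U)]\ge1/e-(e^{1/10}-1)>1/4.$$
On this event, convexity gives $f(y)\ge f(h_U)$. Thus $f(h_U)\le4d\epsilon$. □

### A.3 Missing Proof in Section 3.3

*Proof of Lemma 3.7.* Let $\Lambda_0$ be the given rule. Constants in this proof may depend on its constant.

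**Step 1: Construction.** For each vertex $v\in w\mathbb Z^d\cap\mathcal H$, let $K_v=\mathcal H\cap(v+[-w,w]^d)$. Let $\nu_{v,l}(f)$ and $p_{v,l}(f)$ come from Lemma 3.5 on $K_v$. Define
$$q_v(f)=\operatorname*{argmin}_{h\in K_v}\Big[f(h)+\frac\epsilon{w^2}\|h-v\|^2\Big],\qquad s_v(x)=(N+1)(d+1)\beta^w_v(x).$$
At most $d+1$ of the $s_v$ are positive, and at least one is at least $N+1$. Set
$$t_v=\sum_{l=1}^Np_{v,l}\,\mathbf 1[s_v\ge l],\qquad q=\frac{\sum_vt_vq_v}{\sum_vt_v}.$$
The denominator is at least one. Finally, set
$$\nu=\sum_{v,l}\big[1-2|s_v-l|\big]_+\nu_{v,l},\qquad\omega=[1-|\nu|]_+,\qquad\Lambda(x,f)=\frac{\nu+\omega\Lambda_0(q,f)}{\max\{1,|\nu|\}}.$$
This is a probability measure.

**Step 2: Order and accuracy.** Each vertex contributes at most one atom to $\nu$. It contributes none if $s_v=0$ or $s_v\ge N+1$. Thus $\nu$ has at most $d$ atoms, and $\Lambda$ has order $m+d$.

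If $s_v>0$, then $x\in K_v$. The atoms of $\nu$ therefore have value at most $f(x)+4d\epsilon$. Likewise, $f(q_v)\le f(x)+d\epsilon$ whenever $t_v>0$. Convexity gives $f(q)\le f(x)+d\epsilon$. Every atom of $\Lambda$ thus has value at most $f(x)+C\epsilon$.

**Step 3: Tolerance.** Unprimed quantities refer to $(x,L_{\mathcal D})$ and primed quantities to $(x',L_S)$. Let $u=\|x'-x\|/w$. We may assume $u\le1$, since probability measures differ by at most two.

Only the set $V$ of vertices within $\ell_\infty$ distance $2w$ of $x$ can then contribute. This set is deterministic and has at most $5^d$ elements. Define
$$Y=\sum_{v\in V}\Big(\frac{\operatorname{osc}_{K_v}(L_S-L_{\mathcal D})}\epsilon+\frac{\|q_v'-q_v\|}w\Big).$$
This variable does not depend on $x'$. Lemma 2.2 gives $\mathbb EY\le Cw/(\epsilon\sqrt n)\le C\tau w_0/w$.

We have $|s_v'-s_v|\le Cu$. Lemma 3.5 then gives $\|\nu'-\nu\|_1\le C(u+Y)$, so
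$$\|\Lambda'-\Lambda\|_1\le C(u+Y)+C\omega\|\Lambda_0(q',L_S)-\Lambda_0(q,L_{\mathcal D})\|_1.\tag{6}$$

First suppose that some pair $(v,l)$ with $p_{v,l}>0$ has $\mathbf 1[s_v\ge l]\ne\mathbf 1[s_v'\ge l]$. Then $|s_v-l|\le Cu$ and $|\nu_{v,l}|=1$. Hence $\omega\le Cu$, and the last term of (6) is at most $Cu$.

Otherwise, $|t_v'-t_v|\le\sum_l|p_{v,l}'-p_{v,l}|\le CY$ for every $v\in V$. All of the points $q_v,q_v'$ with $v\in V$ lie within $Cw$ of $x$. Since both denominators are at least one, $\|q'-q\|\le CwY$. Apply the tolerance of $\Lambda_0$ at the deterministic point $q$. The last term of (6) is then at most $C(wY/w_0+Z_0)$, where $\mathbb EZ_0\le C\tau$.

In both cases, $\|\Lambda'-\Lambda\|_1\le Cu+C(wY/w_0+Z_0)$. The second term has expectation at most $C\tau$. □

### A.4 Missing Proof in Section 3.4

*Proof of Theorem 3.9.* For a small constant $\tau$, set
$$M=\big\lfloor(\tau\sqrt n)^{2d/(4d+3j)}\big\rfloor,\quad B=\big\lfloor M^{j/(2d)}\big\rfloor,\quad\zeta=\frac1M,\quad a=\frac\zeta B,\quad\epsilon=\frac aB.$$
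For large $n$, we have $B\ge5$, $\zeta\le1/(3N)$, and
$$B^d\zeta^j\le M^{-1/2},\qquad\frac1{\epsilon a\sqrt n}\le\tau,\qquad\epsilon=O\big(n^{-(d+j)/(4d+3j)}\big).$$
By Lemma 3.4, it suffices to construct a selector of order $d+j$, error $C\epsilon$, and fluctuation $C\tau$. Take $p(f)$ and $\nu_l(f)$ from Lemma 3.5 with $K=\mathcal H$. Call the vertices of mesh $a$ *coarse* and those of mesh $\epsilon$ *fine*.

**Step 1: Thresholds.** We assign thresholds $u_{v,l}\in[\frac1{3N},\frac2{3N}]$ to $v\in a\mathbb Z^d$ and $l\in[N]$. They depend only on $l$ and the class of $v$ modulo $\zeta\mathbb Z^d$. There are $B^d$ classes.

For $b\in a\mathbb Z^d$ and $p\in[0,1]^N$, let $s_b(p)$ be the $j$th smallest of the numbers
$$|p_l-u_{v,l}|/\zeta,\qquad\|v-b\|_\infty\le a,\quad l\in[N].$$
This function is $1/\zeta$-Lipschitz in $\|\cdot\|_\infty$. We claim that the thresholds can be fixed so that, for every $p$, at most $T=2N5^d$ classes $b$ have $s_b(p)<3$.

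Choose the thresholds independently and uniformly for each class and each $l$. For fixed $p$ and $b$, we have $\mathbb P[s_b(p)\le4]\le C\zeta^j$. These events are independent for classes with disjoint neighborhoods. The probability that some $p\in\zeta\mathbb Z^N\cap[0,1]^N$ has $2N+1$ such classes with disjoint neighborhoods is at most
$$(M+1)^N(CB^d\zeta^j)^{2N+1}\le(M+1)^N(CM^{-1/2})^{2N+1}<1$$
for large $n$. Fix thresholds for which this does not occur. Each neighborhood meets at most $5^d$ neighborhoods, so every grid point $p$ has at most $T$ classes with $s_b(p)\le4$. The Lipschitz bound proves the claim. These thresholds are part of the algorithm and use no shared randomness.

Write $s_b=s_b(p(f))$. For each coarse vertex, define
$$\gamma_{v,l}=\operatorname{clip}\Big(\frac{p_l-u_{v,l}}\zeta\Big),\qquad\kappa_v=\sum_l\gamma_{v,l}\prod_{l'<l}(1-\gamma_{v,l'})\,\nu_l.$$
Some $p_l$ is at least $1/N$, so some $\gamma_{v,l}$ equals one. Also, $\gamma_{v,l}>0$ implies $|\nu_l|=1$. Hence $\kappa_v$ is a probability measure. Call $(v,l)$ *undecided* if $0<\gamma_{v,l}<1$. The number of atoms of $\kappa_v$ is at most one plus the number of undecided pairs at $v$.

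**Step 2: The regularizer.** Let $\chi$ be the even, $\zeta$-periodic, continuously differentiable function with $\chi(0)=0$, $\chi''=B/4-1$ on $(-2a,2a)$, and $\chi''=-1$ on the rest of the period. It exists because this second derivative is even and has mean zero. It satisfies $|\chi'|\le\zeta$. Summing over one representative $b$ of each class, define
$$\Psi_f(h)=\frac{T+1}2\|h\|^2+\sum_b\operatorname{clip}(3-s_b)\sum_{i=1}^d\chi(h_i-b_i).$$
By Step 1, $\Psi_f$ is $1$-strongly convex and bounded by $C$ on $\mathcal H$. If $s_b\le2$, it is $B/4$-strongly convex on $b+[-2a,2a]^d$.

Let $q$ minimize $f+\epsilon\Psi_f$ on $\mathcal H$. Then $q$ is $C\epsilon$-optimal for $f$.

**Step 3: The selector.** For a fine vertex $y$, let $\iota(y)$ be the lexicographically first atom of $\beta^a(y)$. The fine triangulation refines the coarse one, so $\iota$ maps atoms of $\beta^\epsilon(x)$ to atoms of $\beta^a(x)$.

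For $g\in[0,2]$, define a probability measure $\Pi(x,g)$ on the disjoint union of the coarse and fine vertices:

- For $g\le1$, let $\Pi(x,g)=(1-g)\beta^a(x)+g\,\iota_*\beta^\epsilon(x)$.
- For $g\ge1$, leave the lexicographically first $g-1$ units of mass of $\beta^\epsilon(x)$ on fine vertices, and move the rest by $\iota$.

At most one fine atom is split, so $\Pi$ has at most $d+2$ atoms. Moreover,
$$\|\Pi(x',g')-\Pi(x,g)\|_1\le C\big(\|x'-x\|/\epsilon+|g'-g|\big).\tag{7}$$

Set $g=2\sum_b\beta^a_b(q)\operatorname{clip}(2-s_b)$. Obtain $\lambda(f)$ from $\Pi(q,g)$ by replacing each coarse vertex $v$ with the measure $\kappa_v$. Every atom is $C\epsilon$-optimal.

If the atoms of $\beta^a(q)$ carry at least $j$ undecided pairs, then $s_b\le1$ at each of those atoms. In that case $g=2$ and $\lambda(f)=\beta^\epsilon(q)$. Otherwise, $\lambda(f)$ has at most $(d+2)+(j-1)$ atoms. The order is therefore at most $d+j$.

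**Step 4: Fluctuation.** Unprimed quantities refer to $L_{\mathcal D}$ and primed quantities to $L_S$. Let
$$Y=\frac{\xi_q+\operatorname{osc}_{\mathcal H}(L_S-L_{\mathcal D})}{\epsilon a}.$$
Since $q$ is deterministic, Lemma 2.2 gives $\mathbb EY\le C\tau$. We show that $\|\lambda'-\lambda\|_1\le CY$. It suffices to treat $Y$ below a small constant.

Lemma 3.5 gives $|s_b'-s_b|\le CaY/\zeta\le CY$ and $\|\kappa_v'-\kappa_v\|_1\le CY$. At most $2T$ classes contribute to either regularizer, and the derivative of $\chi$ is bounded by $\zeta$. Hence $\sup\|\nabla\Psi'-\nabla\Psi\|\le CaY$.

Add the first-order optimality conditions for $q$ and $q'$, and use the monotonicity of $\nabla L_S$. This gives
$$\langle\nabla\Psi(q')-\nabla\Psi(q),q'-q\rangle\le\Big(\frac{\xi_q}\epsilon+\sup\|\nabla\Psi'-\nabla\Psi\|\Big)\|q'-q\|\le CaY\|q'-q\|.\tag{8}$$
Global strong convexity yields $\|q'-q\|\le CaY\le a$. Consequently, $|g'-g|\le CY$.

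If $g>0$, some atom $b$ of $\beta^a(q)$ has $s_b<2$. Both $q$ and $q'$ lie in $b+[-2a,2a]^d$. The larger curvature there improves (8) to $\|q'-q\|\le CaY/B=C\epsilon Y$. Inequality (7) then gives $\|\Pi(q',g')-\Pi(q,g)\|_1\le CY$.

If $g=0$, then $g'\le CY$, and
$$\|\Pi(q',g')-\Pi(q,0)\|_1\le Cg'+\|\beta^a(q')-\beta^a(q)\|_1\le CY.$$

In either case, replacing the coarse vertices by the measures $\kappa_v$ adds at most $CY$. The fluctuation is therefore at most $C\tau$. □
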